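\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{How Much Identification Does\\ Self-triggered Consensus Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well noisy offline data must identify a linear multi-agent system before they can certify consensus with sleeping agents. The noise acts on every state and obeys a quadratic bound with some slack. Let $\eta$ be the identification error of the state matrix and $\gamma$ the signal-to-noise ratio of the data. We prove that a mean inter-event time $s>1$ can be certified only if $(\eta/2)^{s-1}\le 8es\gamma$, whatever the graph and the dimensions. The bound covers all linear protocols with a preassigned schedule. It also covers all nonlinear self-triggered protocols whose guarantee survives a change of consistent model at the triggering times. Hence, unlike feedback at every step, these protocols save communication only if the state matrix is identifiable. The error $\eta$ may nevertheless be very large. For Gaussian data from a stable closed loop with nonzero gain and probing amplitude $\sigma$, and with no prior bound on the model, order $\sigma^{-2+2/s}$ samples are necessary and sufficient to certify a fixed integer $s\ge2$. Identifying the state matrix takes order $\sigma^{-2}$ samples, and a static gain held for $s$ steps needs at least that order.
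\end{abstract}

\section{Introduction}
Self-triggered control (STC) lets the agents of a multi-agent system (MAS) switch off their sensors and radios between events that are scheduled in advance \cite{Heemels}. To do so safely, an agent has to anticipate what happens while it sleeps. When the dynamics are unknown, this knowledge must come from data.

Li, Wang, Sun, Wang, and Chen \cite{Li} proposed an STC scheme for leader-following consensus that is computed directly from noisy state-input data. On the basis of simulations, they suggested that direct design uses data more efficiently than identification. Their conditions are sufficient only, and \cite[Assumption 4]{Li} forces the data matrix to have full row rank. Related designs for single systems also rely on rank or excitation assumptions \cite{Wildhagen,DePersis,Liu}. These are the same assumptions under which the plant can be identified.

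For feedback at every step, such assumptions are known to be unnecessary. The informativity theory of \cite{Waarde20} shows that data can certify a stabilizing gain while leaving an unbounded set of models, and quadratic noise bounds are treated in \cite{Waarde22,Bisoffi}. Limits on the noise level and duration of stabilization experiments were obtained recently in \cite{PD1,PD2}. Direct and indirect predictive control are compared in \cite{Krishnan}. Bounds linking bit rates to parametric uncertainty are given in \cite{Okano} for a structured class of controllers. To our knowledge, it has remained open whether the advantage of direct design survives when agents sleep, and how many samples a given inter-event time costs.

Two difficulties arise. First, a controller with memory can cancel the effect of a constant unknown parameter, so an argument about a single inter-event interval is not enough. Second, the agents share one model, so those that are awake may reveal it to those that sleep. We handle both through a determinant of the network's transition matrix. This determinant is a polynomial in the unknown model, and its terms of highest degree do not depend on the controller's memory.

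The contributions are as follows. They concern the two protocol classes in Definition~\ref{def}, with noisy offline data and noise-free operation as in \cite{Li}.
\begin{enumerate}
\item We prove an inequality with absolute constants between the mean inter-event time, the identification error, and the signal-to-noise ratio (Thm.~\ref{converse}).
\item We give a distributed design with the same exponent (Thm.~\ref{design}). At small noise levels, this yields a necessary and sufficient condition on the data for any saving of communication (Cor.~\ref{inform}).
\item For Gaussian closed-loop experiments, we determine up to constants the sample complexity of each integer inter-event time $s\ge2$ (Thm.~\ref{samples}). Without a prior bound, it is the $(1-1/s)$th power of the sample complexity of identification. The periodic version of the held-gain controller in \cite{Li} has no such advantage.
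\end{enumerate}

Section~\ref{s2} formulates the problem, and Section~\ref{s3} contains the results and proofs. Section~\ref{s4} works out an example, and Section~\ref{s5} concludes.

\emph{Notation.} We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, $\otimes$ for the Kronecker product, and $e$ for Euler's number. A vector $\theta\in\mathbb R^{n+p}$ is split as $(\theta_x,\theta_u)$. We set $S_s(A):=I+A+\dots+A^{s-1}$. The relation $f\gtrsim g$ means $f\ge cg$ for a constant $c>0$, and $f\asymp g$ means $f\gtrsim g\gtrsim f$.

\section{Preliminaries and Problem Formulation}\label{s2}
\subsection{Graph theory}
A leader $0$ and followers $1,\dots,N$ communicate over a directed graph. A weight $a_{ij}\ge0$ can be positive only if agent $i$ receives from agent $j$. The matrix $\mathcal H\in\mathbb R^{N\times N}$ has diagonal entries $\sum_{j=0}^Na_{ij}$ and off-diagonal entries $-a_{ij}$, where $a_{ii}=0$.

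\begin{assumption}[Communication topology]\label{graph}
The graph has a spanning tree rooted at the leader. The parent of follower $i$ in this tree is denoted by $\pi(i)$.
\end{assumption}

Our lower bounds do not use the graph. They hold even for centralized protocols.

\subsection{Self-triggered protocols}
The agents obey
\begin{equation}\label{mas}
x_i(t+1)=Ax_i(t)+Bu_i(t),\quad i=0,\dots,N,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$, and $u_0=0$. The pair $\Theta=[A\;B]$ is unknown, and its true value is $\Theta_{\rm tr}=[A_{\rm tr}\;B_{\rm tr}]$. \emph{Consensus} means that $x_i(t)-x_0(t)\to0$ for all $i$ and all initial states.

\begin{defn}[Certified inter-event time]\label{def}
Let $\mathcal S$ be a set of pairs and $s\ge1$ a real number. A protocol \emph{certifies $s$ on $\mathcal S$} if it satisfies (P1) or (P2).

(P1) \emph{Linear protocols, constant pair.} The stacked inputs and states satisfy
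\[
u(t)=\textstyle\sum_{\tau=0}^tK(t,\tau)x(\tau)
\]
with arbitrary preassigned real matrices. Follower $i$ \emph{sleeps} at time $t$ if its block row or its block column in $K(t,t)$ is zero. That is, either $u_i(t)$ uses no current state, or no current input uses $x_i(t)$. Let $m(T)$ count the $(i,t)$ with $t<T$ for which follower $i$ does not sleep. We require $\liminf_T m(T)/(NT)\le1/s$, and consensus for each constant $\Theta\in\mathcal S$.

(P2) \emph{General protocols, interval-wise guarantee.} The protocol is deterministic and causal, and some follower $i$ is self-triggered. At each of its triggering times $0=t_0<t_1<\cdots$, this follower fixes $t_{k+1}$ and $u_i(t_k),\dots,u_i(t_{k+1}-1)$ as arbitrary functions of the history of the network. We require consensus and $\limsup_kt_k/k\ge s$ whenever the pair in \eqref{mas} is chosen from $\mathcal S$ afresh at each $t_k$.
\end{defn}

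Class (P1) allows unlimited memory, asynchronous schedules, delays, and any linear hold. Class (P2) allows state-dependent triggering. It describes certificates that test every interval against the whole of $\mathcal S$. Some restriction of this kind is needed, because a nonlinear protocol facing a constant pair could learn that pair from the noise-free online states.

The controller of \cite{Li} holds a static feedback between events. With a common period $s$, it reads
\begin{equation}\label{hold}
u_i(t)=K\sum_{j=0}^Na_{ij}\big(x_i(ks)-x_j(ks)\big)
\end{equation}
for $ks\le t<ks+s$. We call \eqref{hold} a \emph{held-gain protocol}.

\subsection{Pre-collected data}
The offline data consist of $\rho$ transitions, recorded by any of the followers and arranged in columns:
\[
X_+=\Theta_{\rm tr}Z+EW,\qquad Z:=\begin{bmatrix}X\\U\end{bmatrix}.
\]
As in \cite{Li}, the unknown noise $W$ satisfies
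\begin{equation}\label{noise}
WQ_dW^\top+WS_d+S_d^\top W^\top+R_d\succeq0
\end{equation}
for known $Q_d\prec0$, $S_d$, and $R_d$. Let $\Sigma$ be the set of pairs that explain the data with such a noise.

\begin{assumption}[Nondegenerate noise]\label{slack}
The matrix $E$ is square and invertible, and some pair explains the data with a strict inequality in \eqref{noise}.
\end{assumption}

We use the standard ellipsoidal form of $\Sigma$, cf.\ \cite{Waarde22,Bisoffi}. Put $\Phi:=-ZQ_dZ^\top\succeq0$. Since $\im\Phi=\im Z$, there is $\hat\Theta=[\hat A\;\hat B]$ with $\Phi\hat\Theta^\top=-Z(Q_dX_+^\top+S_dE^\top)$. Completing the square shows that $\hat\Theta+\Delta\in\Sigma$ exactly when $\Delta\Phi\Delta^\top\preceq Q$, for a matrix $Q$ determined by the data. Assumption~\ref{slack} gives $Q\succ0$. After the change of state coordinates $x\mapsto Q^{-1/2}x$, we may therefore write
\begin{equation}\label{ell}
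\Sigma=\{\hat\Theta+\Delta:\ \Delta\Phi\Delta^\top\preceq I\}.
\end{equation}
No rank condition is imposed on $Z$. With $\Phi_{xx}$ the leading $n\times n$ block of $\Phi$, define
\[
\eta:=\sup_{[A\;B]\in\Sigma}\|A-\hat A\|,\qquad \gamma:=\|\Phi_{xx}\|^{1/2}.
\]
Since $\Sigma$ is symmetric about $\hat\Theta$, the \emph{identification error} $\eta$ is the least worst-case error of any estimate of $A$. The \emph{signal-to-noise ratio} $\gamma$ equals $\|Q^{-1/2}X\|$ in the original coordinates when $Q_d=-I$.

For a unit vector $d$, the perturbation $\Delta=d\theta^\top$ is admissible in \eqref{ell} if $\theta^\top\Phi\theta\le1$. Conversely, $\theta=\Delta^\top d$ satisfies this inequality for every admissible $\Delta$. Hence
\begin{equation}\label{eta}
\eta=\sup\{|\theta_x|:\ \theta^\top\Phi\theta\le1\}.
\end{equation}
Thus $\eta<\infty$ exactly when $\ker Z^\top=\{0\}\times\ker U^\top$, that is,
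\begin{equation}\label{rank}
\rank Z=n+\rank U.
\end{equation}
This is also the condition under which noise-free data determine $A$. When it holds, we call $A$ \emph{identifiable}.

Our problem is to relate the inter-event times that can be certified on $\Sigma$ to $\eta$ and $\gamma$.

\section{Limits and Design of Data-driven Self-triggered Control}\label{s3}
Sec.~\ref{s3a} derives the necessary condition, and Sec.~\ref{s3b} gives the design. Sec.~\ref{s3c} shows that the two match in sample complexity.

\subsection{A necessary condition on the data}\label{s3a}
We need two classical inequalities. By Chebyshev's theorem, a monic complex polynomial of degree $D$ attains modulus at least $(h/4)^D$ on every compact real interval of length $h$.

The second is the Remez inequality of Brudnyi and Ganzburg \cite{BG}. Let $\mathcal K\subset\mathbb R^k$ be a convex body, and let $\mathcal S\subset\mathcal K$ be measurable with relative volume at least $\mu>0$. Every polynomial $P$ of degree at most $D$ satisfies
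\begin{equation}\label{remez}
\max_{\mathcal K}|P|\le\kappa_k(\mu)^D\sup_{\mathcal S}|P|,
\end{equation}
where
\[
\kappa_k(\mu):=\omega+\sqrt{\omega^2-1},\qquad
\omega:=\frac{1+(1-\mu)^{1/k}}{1-(1-\mu)^{1/k}}.
\]
The function $\kappa_k$ is continuous, and $\kappa_k(1)=1$. Complex coefficients are handled by considering ${\rm Re}(zP)$ with $|z|=1$.

\begin{lemma}[Polynomials with a factored leading part]\label{poly}
Let $P(\alpha,\beta)$ have degree $D$, with homogeneous part of degree $D$ equal to
\[
\prod_{j=1}^{D-m}(a\alpha+b_j\beta)\prod_{j=1}^m(c_j\alpha+b\beta).
\]
Here $1\le m\le D$, $a>0$, $b_j\ge0$, $b\ne0$, and $c_j\in\mathbb C$. Then, with $\ell:=D/m$,
\[
\max_{|\alpha|+|\beta|\le1}|P(\alpha,\beta)|^{1/m}>\frac{|b|\,(a/2)^{\ell-1}}{8e\ell},
\]
where $\alpha$ and $\beta$ are real.
\end{lemma}

\begin{proof}
Fix $h>0$. Chebyshev's theorem gives $r\in[0,h]$ with $\prod_j|c_j+br|\ge(|b|h/4)^m$. The leading coefficient of $\alpha\mapsto P(\alpha,r\alpha)$ then has modulus at least $a^{D-m}(|b|h/4)^m$. Apply Chebyshev's theorem again on $|\alpha|\le1/(1+h)$. The maximum in the statement is at least
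\[
\frac{|b|}{8}\Big(\frac a2\Big)^{\ell-1}\frac{h}{(1+h)^\ell}.
\]
For $\ell>1$, the choice $h=1/(\ell-1)$ makes the last fraction equal to $(1-1/\ell)^{\ell-1}/\ell>1/(e\ell)$. For $\ell=1$, take $h=1$.
\end{proof}

The next lemma allows the protocol to work on only a part of the ellipsoid. This generality is needed in Sec.~\ref{s3c}.

\begin{lemma}[Certification on part of an ellipsoid]\label{part}
Let $\Sigma$ be any set of the form \eqref{ell} with $\Phi\succ0$. Suppose a protocol certifies $s$ on a measurable set $\mathcal S\subset\Sigma$ of relative volume at least $\mu>0$. Then, with $\kappa:=\kappa_{n(n+p)}(\mu)$,
\begin{equation}\label{partial}
(\eta/2)^{s-1}\le8es\gamma\kappa^s.
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta^1$ attain the supremum in \eqref{eta}, and put $d:=\theta^1_x/\eta$. For a unit vector $g\in\mathbb R^n$, put $\theta^2:=(g/\gamma,0)$. Then $\theta^{2\top}\Phi\theta^2\le1$, which shows that $\eta\gamma\ge1$. By the triangle inequality,
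\begin{equation}\label{slice}
\hat\Theta+d(\alpha\theta^1+\beta\theta^2)^\top\in\Sigma\quad\text{if }|\alpha|+|\beta|\le1.
\end{equation}
Start the leader at the origin. It stays there for every pair, so we delete it from $x$ and from $K(t,\tau)$.

\emph{Case (P1).} Write $x(T)=\Psi_T(\Theta)x(0)$ and define
\[
P_T(\Theta):=\det\big[(I_N\otimes d^\top)\Psi_T(\Theta)(I_N\otimes d)\big].
\]
We have $\Psi_0=I$ and
\[
\Psi_{t+1}=(I_N\otimes A)\Psi_t+(I_N\otimes B)\sum_{\tau\le t}K(t,\tau)\Psi_\tau.
\]
So $\Psi_t$ has degree at most $t$ in $\Theta$, and $P_T$ has degree at most $NT$.

Consensus makes the sequence $P_T(\Theta)$ bounded for each $\Theta\in\mathcal S$. The closed sets $\{\Theta\in\Sigma:\sup_T|P_T(\Theta)|\le M\}$ therefore increase with $M$ to a set containing $\mathcal S$. For any $\mu'<\mu$, one of them has relative volume at least $\mu'$. Applying \eqref{remez} and letting $\mu'\uparrow\mu$ gives
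\begin{equation}\label{upper}
\limsup_{T\to\infty}\ \max_\Sigma|P_T|^{1/(NT)}\le\kappa.
\end{equation}

Now restrict $P_T$ to the pairs \eqref{slice} with $g=d$. In the recursion for $\Psi_{t+1}$, the terms with $\tau<t$ and the terms multiplied by $\hat A$ or $\hat B$ have degree at most $t$ in $(\alpha,\beta)$. By induction, the part of degree $T$ of $\Psi_T(I_N\otimes d)$ is $(I_N\otimes d)\Lambda_{T-1}\cdots\Lambda_0$, where
\begin{align*}
\Lambda_t&:=(\eta\alpha+\beta/\gamma)I_N+\alpha C_t,\\
C_t&:=(I_N\otimes\theta_u^{1\top})K(t,t)(I_N\otimes d).
\end{align*}
Consequently, the part of degree $NT$ of $P_T$ is
\[
\prod_{t<T}\det\Lambda_t=\prod_{j=1}^{NT}\big((\eta+\nu_j)\alpha+\beta/\gamma\big),
\]
where the $\nu_j$ are the eigenvalues of $C_0,\dots,C_{T-1}$.

If follower $i$ sleeps at time $t$, then row $i$ or column $i$ of $C_t$ vanishes. Expanding the characteristic polynomial along these rows and columns gives one zero eigenvalue for each sleeping follower. Hence at least $NT-m(T)$ of the $\nu_j$ are zero. Lem.~\ref{poly} applies with $m:=\max\{m(T),\lceil NT/s\rceil\}$ and $\ell=NT/m$, and yields
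\[
\max_\Sigma|P_T|^{\ell/(NT)}>\frac{(\eta/2)^{\ell-1}}{8e\ell\gamma}.
\]
Along a subsequence of $T$ we have $\ell\to s$. Together with \eqref{upper}, this proves \eqref{partial}.

\emph{Case (P2).} Suppose $y:=x_i(t_k)\ne0$, and let $\ell:=t_{k+1}-t_k$. The inputs of follower $i$ on this interval are fixed before the new pair $\Theta$ acts. Thus $P(\Theta):=d^\top x_i(t_{k+1})$ is a polynomial of degree at most $\ell$. Choose $g=\pm y/|y|$ with $g^\top d\ge0$. On the pairs \eqref{slice}, the leading part of $P$ is
\[
\big(\eta\alpha+\beta g^\top d/\gamma\big)^{\ell-1}\big(c\alpha\pm\beta|y|/\gamma\big),
\]
where $c=\theta_x^{1\top}y+\theta_u^{1\top}u_i(t_k)$. By Lem.~\ref{poly} with $m=1$ and by \eqref{remez}, some $\Theta\in\mathcal S$ gives $|x_i(t_{k+1})|\ge e^{f(\ell)}|y|$, where
\[
f(\ell):=\ell\log\frac{\eta}{2\kappa}-\log(4e\ell\eta\gamma).
\]
Choose such a pair at every $t_k$, starting from $x_i(0)\ne0$. Since $f$ is convex, $|x_i(t_k)|\ge e^{kf(t_k/k)}|x_i(0)|$.

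If \eqref{partial} fails, then $f(s)>0$. Because $\eta\gamma\ge1$, this implies $s\log(\eta/(2\kappa))>1$, and hence $f'(s)>0$. So $f\ge f(s)/2$ on $[s',\infty)$ for some $s'<s$. As $t_k/k\ge s'$ infinitely often, $x_i$ is unbounded. This contradicts consensus.
\end{proof}

\begin{thm}[Inter-event time versus identification error]\label{converse}
Let Assumption~\ref{slack} hold. If a protocol certifies $s>1$ on $\Sigma$ in the sense of Definition~\ref{def}, then
\begin{equation}\label{main}
(\eta/2)^{s-1}\le8es\gamma.
\end{equation}
In particular, $A$ is identifiable.
\end{thm}

\begin{proof}
Replacing $\Phi$ by $\Phi+hI$ with $h>0$ gives a subset of $\Sigma$. Apply Lem.~\ref{part} to this subset with $\mu=1$. As $h\downarrow0$, its signal-to-noise ratio tends to $\gamma$. By \eqref{eta}, its identification error tends to $\eta$, also when $\eta=\infty$.
\end{proof}

\begin{remark}[\emph{The divisor $2$ is optimal}]
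Take $n=p=1$, $\hat\Theta=[0\;1]$, and $\Phi={\rm diag}(\eta^{-2},\varphi)$ with $\eta<2$, so that $\gamma=1/\eta$. Let $q(z)=z^s+\sum_{j<s}q_jz^j$ be the monic Chebyshev polynomial of $[-\eta,\eta]$. Its modulus there is at most $2(\eta/2)^s$. Let a single follower apply $q_{s-1-j}(x_1(ks)-x_0(ks))$ at time $ks+j$. Each period multiplies its tracking error by
\[
q(A)+(B-1)\big(q(A)-A^s\big).
\]
Every large $s$ is therefore certified once $\varphi$ is large enough. Hence \eqref{main} becomes false if $\eta/2$ is replaced by $\eta/c$ with $0<c<2$.
\end{remark}

\subsection{Data-driven design}\label{s3b}
Inequality \eqref{main} leaves room for errors as large as $\gamma^{1/(s-1)}$. To reach this order, the input must keep following the feedback law along which the data are accurate. We use the model-based hold of Montestruque and Antsaklis \cite{MA}. Every $s$ steps, the agents sample their states and send them to their children in the tree. For $0\le j<s$, follower $i$ applies
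\begin{equation}\label{protocol}
u_i(ks+j)=K\hat F^j\big(x_i(ks)-x_{\pi(i)}(ks)\big),
\end{equation}
where $\hat F$ is an estimate of $A+BK$.

\begin{thm}[Distributed design]\label{design}
Let Assumption~\ref{graph} hold, and let $s\ge1$ be an integer. Suppose $\|\hat F^j\|\le c\lambda^j$ for all $j\ge0$, with $0<\lambda<1$. Suppose every pair in $\mathcal S$ satisfies $\|A+BK-\hat F\|\le r$ and $\|A\|\le\bar a$, where $1\le\bar a<\infty$. If
\begin{equation}\label{suff}
cr\bar a^{\,s-1}<1-\lambda,
\end{equation}
then \eqref{protocol} certifies $s$ on $\mathcal S$ in both senses (P1) and (P2).
\end{thm}

\begin{proof}
Let $y_i:=x_i-x_{\pi(i)}$ and $y_0:=0$. For $1\le j\le s$,
\begin{equation}\label{cascade}
y_i(ks+j)=M_jy_i(ks)-(M_j-A^j)y_{\pi(i)}(ks),
\end{equation}
where $M_j:=A^j+\sum_{l<j}A^{j-1-l}BK\hat F^l$. Telescoping gives
\begin{equation}\label{tele}
M_j=\hat F^j+\sum_{l<j}A^{j-1-l}(A+BK-\hat F)\hat F^l.
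\end{equation}
The norm $|y|_*:=\sup_{l\ge0}\lambda^{-l}|\hat F^ly|$ satisfies $|y|\le|y|_*\le c|y|$ and $|\hat Fy|_*\le\lambda|y|_*$. With $\vartheta:=cr\bar a^{\,s-1}/(1-\lambda)<1$, it follows that
\[
\|M_j\|_*\le\lambda^j+\vartheta(1-\lambda^j)<1
\]
for all pairs in $\mathcal S$. The matrices $M_j-A^j$ are also bounded on $\mathcal S$. By \eqref{cascade} and induction on the depth in the tree, each $y_i$ tends to zero exponentially. This remains true if the pair changes at multiples of $s$. Finally, $x_i-x_0$ is the sum of the $y_j$ along the path from the leader to $i$.
\end{proof}

\begin{remark}[\emph{Relation to the necessary condition}]
Suppose $\Phi_{xx}\succ0$, and take $K=\Phi_{ux}\Phi_{xx}^{-1}$, the regression of the recorded inputs on the recorded states. Put $\hat F=\hat A+\hat BK$. The identity
\[
\begin{bmatrix}I\\K\end{bmatrix}=\Phi\begin{bmatrix}I\\0\end{bmatrix}\Phi_{xx}^{-1}
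\]
shows that $r=1/\underline\gamma$ is valid on $\Sigma$, where $\underline\gamma^2$ is the least eigenvalue of $\Phi_{xx}$. If $\hat F$ is Schur and $\eta\ge\max\{1,\|\hat A\|\}$, then
\[
(2\eta)^{s-1}<(1-\lambda)\underline\gamma/c
\]
is sufficient. For well-conditioned $\Phi_{xx}$ and fixed $s$, $c$, and $\lambda$, this matches \eqref{main} up to a constant.
\end{remark}

To state the small-noise consequence, fix $\hat\Theta$ and $\Phi$, and let $\Sigma_\varepsilon$ be the set \eqref{ell} with $I$ replaced by $\varepsilon^2I$.

\begin{cor}[Informativity for saving communication]\label{inform}
Under Assumptions~\ref{graph} and \ref{slack}, the following are equivalent.
\begin{enumerate}
\item[(i)] Some $s>1$ can be certified on $\Sigma_\varepsilon$ for some $\varepsilon>0$.
\item[(ii)] Condition \eqref{rank} holds and $(\hat A,\hat BU)$ is stabilizable.
\item[(iii)] For every integer $s\ge2$, a protocol \eqref{protocol} certifies $s$ on $\Sigma_\varepsilon$ for all sufficiently small $\varepsilon$.
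\end{enumerate}
\end{cor}

\begin{proof}
Assume (i). Thm.~\ref{converse}, applied with $\Phi/\varepsilon^2$, gives \eqref{rank}. Let $\Pi$ be the orthogonal projector onto $\im U$. Then $[\hat A\;\hat B\Pi]$ belongs to $\Sigma_\varepsilon$. Consensus for this pair rules out uncontrollable eigenvalues of modulus at least one, which proves (ii).

Assume (ii). Choose $K$ with $\im K\subset\im U$ such that $\hat F=\hat A+\hat BK$ is Schur. By \eqref{rank}, $\im\Phi=\mathbb R^n\times\im U$. Hence $A-\hat A$ and $(B-\hat B)K$ are $O(\varepsilon)$ uniformly on $\Sigma_\varepsilon$, and Thm.~\ref{design} gives (iii). Clearly (iii) implies (i).
\end{proof}

\begin{remark}[\emph{Both sleep and noise are essential}]
For $s=1$ and a constant pair, the proof of Thm.~\ref{design} needs no bound on $A$. Data generated by $u=Kx$ with $K\ne0$ can thus certify consensus although they violate \eqref{rank}. If such data are noise-free and $X$ has full row rank, then $r=0$, and \eqref{tele} gives $M_s=\hat F^s$ for every $s$. Identifiability becomes necessary when sleep and noise are both present.
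\end{remark}

\subsection{Comparison with identification}\label{s3c}
We now count samples. Since an energy bound does not express the averaging of noise, we use a Gaussian experiment. Starting from $x(0)=0$, one agent records $\rho$ transitions of
\begin{equation}\label{exp}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
u(t)&=K_0x(t)+\sigma\xi(t).
\end{aligned}
\end{equation}
All $w(t)$ and $\xi(t)$ are independent standard Gaussian vectors. The gain $K_0$ and the probing amplitude $\sigma\in(0,1]$ are known. So is a prior bound $\|A\|\le L$, where $L=\infty$ is allowed.

A \emph{procedure} maps the record either to no answer, or to a set $\mathcal S$ of pairs together with a solution of one of the following tasks.
\begin{enumerate}
\item[(T1)] Find a protocol that certifies $s$ on $\mathcal S$.
\item[(T2)] Find a gain and weights for which \eqref{hold} achieves consensus for every constant pair in $\mathcal S$.
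\item[(T3)] Find a matrix within distance $\eta_0$ of $A$ for every pair in $\mathcal S$.
\end{enumerate}
The event that a set containing $\Theta$ is returned is assumed jointly measurable in the record and $\Theta$.

Fix a risk $\epsilon\in(0,1/4]$. A procedure is \emph{reliable} if, for each pair with $\|A\|\le L$ generating the data, the probability of returning a set that misses this pair is at most $\epsilon$. For a linear protocol, $\mathcal S$ may consist of all pairs for which it achieves consensus. Reliability then says that a failing protocol is rarely returned.

Let $\rho_j$ be the least data length at which some reliable procedure for task (T$j$) answers with probability at least $1-\epsilon$ under $\Theta_{\rm tr}$.

\begin{thm}[Sample complexity]\label{samples}
Let Assumption~\ref{graph} hold. Fix $\Theta_{\rm tr}$ and $K_0\ne0$ such that $F:=A_{\rm tr}+B_{\rm tr}K_0$ is Schur. Fix also $\epsilon$, $\eta_0>0$, and an integer $s\ge2$. There is $L_0<\infty$ such that, for all $\sigma\in(0,1]$ and $L\in[L_0,\infty]$,
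\begin{gather*}
\rho_1\asymp\min\{\sigma^{-2+2/s},\,L^{2s-2}\},\\
\rho_2\gtrsim\sigma^{-2},\qquad\rho_3\asymp\sigma^{-2}.
\end{gather*}
If $(A_{\rm tr}^s,S_s(A_{\rm tr})B_{\rm tr})$ is stabilizable, then $\rho_2\asymp\sigma^{-2}$. Neither $L_0$ nor the implied constants depend on $\sigma$, $L$, $N$, or the graph.
\end{thm}

\begin{proof}
Below, $C$ denotes constants with this independence. Take $L_0\ge\max\{1,2\|A_{\rm tr}\|\}$. Let $\bar\Phi:=\mathbb E[ZZ^\top]$ under $\Theta_{\rm tr}$. Since $F$ is Schur, $\|\bar\Phi_{xx}\|\le C\rho$.

\emph{Step 1: Change of measure.} Let $\mathcal K$ be a convex body in an affine space of pairs. Suppose each $\Theta=\Theta_{\rm tr}+\Delta\in\mathcal K$ satisfies
\begin{equation}\label{close}
\|A\|\le L,\qquad\tr(\Delta\bar\Phi\Delta^\top)\le1/16.
\end{equation}
The relative entropy of the law of the record under $\Theta_{\rm tr}$ with respect to its law under $\Theta$ is $\frac12\tr(\Delta\bar\Phi\Delta^\top)$. By Pinsker's inequality, their total variation distance is at most $1/8$.

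Consider a reliable procedure that answers with probability at least $1-\epsilon$ under $\Theta_{\rm tr}$. Under $\Theta_{\rm tr}$, it returns a set containing $\Theta$ with probability at least $1-2\epsilon-1/8\ge3/8$. By Fubini's theorem, some returned set covers at least $3/8$ of the volume of $\mathcal K$.

\emph{Step 2: Lower bound for (T1).} Let $\mathcal K$ be the ellipsoid \eqref{ell} with center $\Theta_{\rm tr}$ and
\[
\Phi=16n\bar\Phi+4L^{-2}\,{\rm diag}(I_n,0)+\sigma^2I.
\]
It satisfies \eqref{close}, and $\gamma\le C\sqrt\rho$. Choose a unit vector $v$ with $|K_0^\top v|=\|K_0\|$, and let $\theta=(-K_0^\top v,v)$. Then $\theta^\top\bar\Phi\theta=\sigma^2\rho$, so $\theta^\top\Phi\theta\le C(\sigma^2\rho+L^{-2})$. Formula \eqref{eta} now gives $\eta\gtrsim\min\{1/(\sigma\sqrt\rho),L\}$. By Step 1 and Lem.~\ref{part} with $\mu=3/8$,
\[
\min\{1/(\sigma\sqrt\rho),L\}^{s-1}\le C\sqrt\rho.
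\]
Hence $\rho\gtrsim\sigma^{-2+2/s}$ or $\rho\gtrsim L^{2s-2}$.

\emph{Step 3: Lower bounds for (T2) and (T3).} We use perturbations that preserve the closed loop, as in the regret bounds of \cite{SF}. Let $\mathcal K$ consist of the pairs
\[
A=A_{\rm tr}-DK_0,\quad B=B_{\rm tr}+D,\quad\|D\|_F\le a,
\]
where $D\in\mathbb R^{n\times p}$ and
\[
a:=\min\{1/(4\sigma\sqrt\rho),\,L/(2\|K_0\|)\}.
\]
These pairs satisfy \eqref{close}. It suffices to prove $a\le C$. Indeed, for large $L_0$ the minimum is then attained by its first entry, and $\rho\gtrsim\sigma^{-2}$.

For (T3), the entries of $A$ are affine in $D$ and lie within $\eta_0$ of fixed numbers on $3/8$ of $\mathcal K$. By \eqref{remez}, their oscillation on $\mathcal K$ is at most $C$. Since $K_0\ne0$, we get $a\le C$.

For (T2), consensus requires $I_N\otimes A^s+\mathcal H\otimes S_s(A)BK$ to be Schur. Fix an eigenvalue $h$ of $\mathcal H$ and put $J:=hK-K_0\in\mathbb C^{p\times n}$. Triangularizing $\mathcal H$ shows that
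\begin{align}
M&:=A^s+hS_s(A)BK\nonumber\\
&\phantom{:}=I+S_s(A)(F-I+BJ)\label{held}
\end{align}
is Schur on $3/8$ of $\mathcal K$. There $|\tr M|\le n$, so \eqref{remez} gives $|\tr M|\le C$ on all of $\mathcal K$. Let $q_J$ be the sum of the terms of degrees $s-1$ and $s$ in the polynomial $D\mapsto\tr M$. If $a\ge1$, rescaling and equivalence of norms show that its coefficients are at most $Ca^{-(s-1)}$ in modulus.

We claim that $q_J\ne0$ for every $J$. At $D=dv^\top$, its part of degree $s$ equals
\[
\pm(v^\top K_0d)^{s-1}\,v^\top Jd.
\]
This is a nonzero polynomial in $(d,v)$ unless $J=0$. If $J=0$, the part of degree $s-1$ equals
\[
\pm(v^\top K_0d)^{s-2}\,v^\top K_0(F-I)d,
\]
which is nonzero because $F-I$ is invertible. Thus the $q_J$ form a finite-dimensional affine space that misses the origin, and so has positive distance from it. It follows that $a\le C$.

\emph{Step 4: Upper bounds.} Write \eqref{exp} as $x(t+1)=\Xi z(t)+w(t)$, with $z=(x,\xi)$ and $\Xi=[A+BK_0\;\;\sigma B]$. Let $\Omega:=\sum_{t<\rho}z(t)z(t)^\top$. The procedure gives no answer if $\Omega$ is singular. Otherwise, let $\hat\Xi$ be the least-squares estimate and $\hat F$ its first block.

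Apply the self-normalized inequality \cite[Thm.~1]{AY} to each coordinate of $w$, with regularizer $\rho I$ and risk $\epsilon/(2n)$. For every generating pair, with probability at least $1-\epsilon/2$,
\[
\Big\|\sum_{t<\rho}w(t)z(t)^\top(\rho I+\Omega)^{-1/2}\Big\|_F^2\le\chi,
\]
where $\chi:=n\log\big(4n^2\epsilon^{-2}\det(I+\Omega/\rho)\big)$. On this event,
\[
\|\Xi-\hat\Xi\|\le r:=\|\Omega^{-1}\|\sqrt{\chi\|\rho I+\Omega\|}.
\]
Let $\mathcal S$ consist of the pairs that satisfy this inequality and $\|A\|\le L$. Any procedure that returns this set when it answers is reliable.

Under $\Theta_{\rm tr}$, the process $z$ is Gaussian, and its covariance lies between $I$ and $CI$ for $t\ge1$. Its cross-covariances decay geometrically in the lag, uniformly in $\sigma$. By the Gaussian fourth-moment formula, each entry of $\Omega/\rho$ has variance at most $C/\rho$. So for $\rho\ge C$, with probability at least $1-\epsilon$, we have both $\Theta_{\rm tr}\in\mathcal S$ and $I/2\preceq\Omega/\rho\preceq CI$. On this event,
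\[
\|\hat F-F\|\le r\le\frac C{\sqrt\rho},\qquad
\sup_{\mathcal S}\|\Theta-\Theta_{\rm tr}\|\le\frac C{\sigma\sqrt\rho}.
\]

For (T1), return \eqref{protocol} with $K=K_0$ whenever the hypotheses of Thm.~\ref{design} hold on $\mathcal S$. Fixed values of $c$ and $\lambda$ work for all $\hat F$ near $F$. We may also take $\bar a\le\min\{L,C+C/(\sigma\sqrt\rho)\}$. Therefore
\[
r\bar a^{\,s-1}\le C\min\Big\{\frac{L^{s-1}}{\sqrt\rho},\ \frac1{\sqrt\rho}+\frac{\sigma^{1-s}}{\rho^{s/2}}\Big\},
\]
and \eqref{suff} holds once $\rho\ge C\min\{\sigma^{-2+2/s},L^{2s-2}\}$.

Finally, taking $\rho$ to be a large multiple of $\sigma^{-2}$ places $\mathcal S$ in any prescribed neighborhood of $\Theta_{\rm tr}$. This solves (T3). Under the stabilizability hypothesis, one gain makes $A^s+S_s(A)BK$ Schur on such a neighborhood. Unit weights on the spanning tree make all eigenvalues of $\mathcal H$ equal to one, which solves (T2).
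\end{proof}

\begin{remark}[\emph{Direct and indirect design}]
With $L=\infty$, halving the number of transmissions takes order $1/\sigma$ samples, the square root of what identification takes. The exponent approaches that of identification as $s$ grows. Holding a static gain for just two steps already removes the advantage in order. The optimal design does use a least-squares fit, but only of the closed loop. It therefore follows the principle of identification for control \cite{Hjalmarsson} that a model need be accurate only where the controller uses it.
\end{remark}

\section{Numerical Example}\label{s4}
The following example can be checked by hand. Take integrators, $A_{\rm tr}=B_{\rm tr}=1$, on any graph satisfying Assumption~\ref{graph}. Two transitions are recorded:
\[
X=[1\;\;0],\quad U=[-\tfrac12\;\;\sigma],\quad X_+=[\tfrac12\;\;\sigma].
\]
With $E=1$ and $WW^\top\le10^{-12}$, the consistent pairs satisfy
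\[
(A-B/2-1/2)^2+\sigma^2(B-1)^2\le10^{-12},
\]
and $\gamma=10^6$.

For $\sigma=0$, the gain $K=-1/2$ on the spanning tree gives consensus when applied at every step. However, $\eta=\infty$, so no $s>1$ can be certified.

For $\sigma=10^{-8}$, we have $50<\eta<51$ and $B\in[-99,101]$. The data reveal neither the sign of $B$ nor whether the agents are stable. Still, \eqref{suff} holds for $s=4$ with $K=-1/2$, $\hat F=\lambda=1/2$, $c=1$, $r=10^{-6}$, and $\bar a=52$. Three of every four transmissions can thus be dropped. The value $s=7$ cannot be certified, since $25^6>56e\cdot10^6$.

No held-gain protocol with $s\ge2$ works for these data. The pairs $(50,99)$ and $(-49,-99)$ are both consistent, and both have $A-B/2=1/2$ and $|S_s(A)|\ge48$. By \eqref{held} with $K_0=-1/2$, stability would require $|{\pm99J}-1/2|<1/24$ for both signs, which is impossible.

\section{Conclusions}\label{s5}
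For nondegenerate noise and the protocols of Definition~\ref{def}, any certified saving of communication requires an identifiable state matrix. The tolerable identification error is bounded by a constant times $\gamma^{1/(s-1)}$. For Gaussian closed-loop experiments and integer $s$, this exponent is sharp, and it separates the sample complexity of STC from that of identification.

The necessary condition gives no restriction when $\eta\le2$, where other effects, such as the instability of the agents, limit the inter-event time. We have not determined the sharp exponent for noninteger $s$. Noise that enters only some of the states, and the sample complexity of held gains under state-dependent triggering, also remain open.

\end{document}
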